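# Uniqueness of Irrelevance Relations in Quasi-Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

*Many definitions of independence have been proposed for convex sets of probability distributions. This paper treats the definition as an unknown and solves for it. Three properties are required: type-1 products count as independent; two observations are jointly irrelevant exactly when each is irrelevant in turn; and what is irrelevant to a variable is irrelevant to a noisy reading of it. For sets of positive distributions, every nontrivial definition with these properties agrees with Walley's irrelevance up to arbitrarily small noise. If natural extensions are to exist, the agreement is exact. Consequently, the linear programs used for inference in Quasi-Bayesian networks are forced by the three properties. A unique definition is also obtained in the presence of zero probabilities.*

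## 1 INTRODUCTION

A Quasi-Bayesian (or credal) network consists of a directed acyclic graph, convex sets of local distributions, and qualitative judgements that tie the local sets together. Its meaning depends on the definition of independence used to read those judgements, and convex sets of distributions admit many definitions.

Cozman [4] chose Walley's [14]. There, $Y$ is *irrelevant* to $X$ when observing $Y$ leaves the set of distributions for $X$ unchanged, and *independence* is irrelevance in both directions. Cozman derived linear programs for irrelevance, found independence harder to handle, and ended by asking which of the two should be taken as basic.

This question has been approached by examining candidate definitions one at a time, which cannot exclude a better candidate that nobody has yet proposed. This paper starts from an arbitrary rule that accepts some joint sets of distributions and rejects the others. It asks which rules support the elementary reasoning used with Bayesian networks.

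The answer comes in two stages. Section 4 shows that the graphoid properties of contraction and decomposition already force a continuous rule to have the *form* of an irrelevance relation: it can only compare posterior beliefs about $X$ with prior beliefs about $X$. Section 5 contains the main result: under the three properties in the abstract, Walley's irrelevance is the only nontrivial rule that has natural extensions. His definition, including its asymmetry, can therefore be derived rather than assumed.

## 2 BACKGROUND MATERIAL

### 2.1 CREDAL SETS AND NETWORKS

All variables have finitely many values. The letters $X,Y,Z,W$ denote disjoint finite collections of variables.

**Credal sets** A *credal set* $K$ is a nonempty compact convex set of distributions. It is *positive* if each member gives positive probability to every configuration. Credal sets are assumed positive, except in Section 5.4 and Appendix A.6. The word *hull* means closed convex hull.

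Marginal sets $K(X)$ and conditional sets $K(X|y)$ are computed member by member; both operations commute with hulls. The distributions $p(X|y)$, for $p\in K$ and all $y$, are the *posteriors* of $K(X,Y)$.

**Products** Write $q\otimes r$ for the distribution $q(x)r(y)$. The *type-1 product* $C\boxtimes R$ of credal sets $C$ and $R$ is the hull of $\{q\otimes r: q\in C,\ r\in R\}$.

To *attach* new variables $X'$ to $X$ by a table $k(x'|x)$ is to multiply every member of $K$ by $k$. To attach them by a compact set of tables is to take the hull of all such products. A table is positive if all its entries are.

**Definition 1** (Walley) *$Y$ is irrelevant to $X$ given $Z$ if $K(X|y,z)=K(X|z)$ for all $y$ and $z$.*

**Networks** A network has a local credal set for each variable $X_i$ and each configuration of its parents $\mathrm{pa}(X_i)$. Its *type-1 extension* is the hull of all Bayesian networks with tables in the local sets. The nondescendants of $X_i$, parents included, are denoted by $\mathrm{nd}(X_i)$.

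### 2.2 EXISTING CONCEPTS OF INDEPENDENCE

*Epistemic independence* is Definition 1 in both directions. *Strong independence* asks that the extreme points of $K(X,Y)$ factorize, and *complete independence* asks that all members do. These and other concepts are compared in [3, 6, 9, 12].

The closest earlier work tests particular concepts against the graphoid properties [13]. Cozman and Walley [10] study the one-sided forms of these properties for Definition 1, and show that epistemic independence can violate contraction. Cozman [6, 7, 8] extends the analysis to many other concepts, including variants designed for zero probabilities. De Bock [11] defends the asymmetry of irrelevance and discusses whether graphoid properties should be axioms. There are also derivations of strong independence, from epistemic independence with further conditions [5] and from exchangeability [6].

The fact that Definition 1 has the properties used below is elementary and essentially known [10]. The contribution here is the converse. The proofs borrow two classical devices: splitting a prior into prescribed posteriors [1], and simulating one experiment by garbling another [2].

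## 3 ABSTRACT CONCEPTS

**Definition 2** *A concept specifies, for each ordered pair of disjoint nonempty collections $X$ and $Y$, a class of accepted credal sets $K(X,Y)$. The classes do not depend on the names of the variables. In a joint credal set $K$, write $Y\triangleright X$ if $K(X,Y)$ is accepted, and write $Y\triangleright X\mid Z$ if $K(X,Y|z)$ is accepted for every $z$.*

A concept is *trivial* if it accepts every credal set. Neither symmetry nor asymmetry is assumed. New variables with any finite number of values are always available.

The three requirements are as follows.

**P1 (Products)** Every type-1 product is accepted.

**P2 (Chain rule)** $(Y,W)\triangleright X$ if and only if $Y\triangleright X$ and $W\triangleright X\mid Y$.

**P3 (Processing)** If $Y\triangleright X$, and $X'$ is attached to $X$ by a single positive table, then $Y\triangleright X'$.

P1 asks that d-separation be valid in the type-1 extension of two unconnected nodes, the simplest case of Theorem 1 in [4]. In P2, the "if" part is *contraction*. The two conclusions of the "only if" part are *decomposition* and *weak union*, respectively. P3 says that an observation which tells nothing about $X$ tells nothing about the output of a precisely known sensor that reads $X$.

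Two optional regularity conditions are also considered.

**Natural extensions** A concept *has natural extensions* if every credal set that is the hull of a family of accepted sets is accepted. Equivalently, whenever a credal set contains an accepted set, it contains a largest one. This is what allows one to speak of the largest credal set compatible with given constraints and judgements.

**Continuity** A concept is *continuous* if every credal set that is a Hausdorff limit of accepted sets is accepted.

## 4 THE FORM OF A CONCEPT

Fix a concept. For a credal set $C$ on $X$, let $\Gamma(C)$ be the hull of all posteriors of all accepted sets $K(X,T)$ with $K(X)=C$, where $T$ is arbitrary. Thus $\Gamma(C)$ records how far the concept ever lets beliefs move from $C$. It may touch the boundary of the simplex.

**Theorem 1** *Suppose a continuous concept satisfies P1, contraction and decomposition. Then, for every credal set $K(X,Y)$,*
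$$Y\triangleright X\quad\Longleftrightarrow\quad K(X|y)\subseteq\Gamma(K(X))\ \text{ for every } y.$$
*(Proof in Appendix A.3.)*

The content is the implication from right to left. If each posterior is tolerated in some accepted model with the same prior set, then every model built from such posteriors is accepted. Once the prior and posterior sets for $X$ are known, the concept cannot depend on $K(Y)$, on $K(Y|x)$, or on whether extreme points factorize.

## 5 UNIQUENESS OF IRRELEVANCE

### 5.1 THE MAIN RESULT

Weak union and P3 remove the remaining freedom. No regularity condition is needed for parts (a) and (b) below.

**Theorem 2** *Suppose a nontrivial concept satisfies P1, P2 and P3.*

*(a) If $Y\triangleright X\mid Z$, then $Y$ is irrelevant to $X$ given $Z$ in Walley's sense.*

*(b) If $Y$ is irrelevant to $X$ given $Z$ in Walley's sense, and $Y'$ is attached to $Y$ by any positive table, then $Y'\triangleright X\mid Z$.*

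*(c) If the concept has natural extensions, or is continuous, then it is exactly Walley's irrelevance.*

*Conversely, Walley's irrelevance is nontrivial, satisfies P1–P3, has natural extensions and is continuous. (Proof in Appendix A.4.)*

The table in (b) may be arbitrarily close to the identity. So all nontrivial solutions of P1–P3 have the same closure, namely Definition 1. None of them is symmetric (Section 6).

Part (a) is a rigidity statement. Suppose a concept accepts one model in which one posterior leaves the prior set, by however small a margin. The proof turns that margin into an accepted precise distribution with nonzero correlation, and then amplifies the correlation until everything is accepted.

### 5.2 THE ROLE OF EACH REQUIREMENT

None of P1–P3 can be omitted.

- Complete independence satisfies P2 and P3. It violates (b).
- Strong and epistemic independence satisfy P1 and P3. They violate (b), as Section 6 shows.
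- The condition $\underline p(A|y)=\underline p(A)$, for all $y$ and all events $A$ defined by $X$, satisfies P1 and P2. It violates (a) when $X$ has three or more values, where lower probabilities of events no longer determine $K(X)$.

Part (c) also needs its hypothesis. Write $v\succeq v'$ if $v-v'$ lies in the cone generated by $K(X)$. Accept $K$ if there is $c>0$ with $p(X|y)\succeq c\,p(X)$ for all $p\in K$ and all $y$. This implies Walley's irrelevance, so conditioning leaves the cone unchanged. P1, P3 and decomposition follow by linearity, and contraction by transitivity. Weak union follows from
$$p(X|y,w)\succeq c\,p(X)\succeq c\,p(y)\,p(X|y).$$
Yet this concept rejects every set in which some member has two different extreme points of $K(X)$ as posteriors.

### 5.3 INFERENCE IN NETWORKS

Given a concept, call a joint credal set a *$\triangleright$-extension* of a network if it meets two conditions for every $i$. Its sets $K(X_i|\mathrm{pa}(X_i))$ lie in the local credal sets, and
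$$\big(\mathrm{nd}(X_i)\setminus \mathrm{pa}(X_i)\big)\triangleright X_i\mid \mathrm{pa}(X_i)$$
holds whenever the collection on the left is nonempty.

Let $\mathcal E$ be the set of joint distributions for which every $p(X_i|\mathrm{nd}(X_i))$ lies in the corresponding local set. When the local sets are polytopes, $\mathcal E$ is the feasible region of the linear fractional program in [4, Section 5.4].

**Theorem 3** *For every nontrivial concept satisfying P1–P3, and every network with positive local credal sets, the union of all $\triangleright$-extensions is a dense subset of $\mathcal E$. (Proof in Appendix A.5.)*

Hence the tightest bounds on a posterior expectation that hold in all extensions do not depend on the concept. They are always the values of that program.

### 5.4 ZERO PROBABILITIES

Every auxiliary credal set in the proofs can be taken to be a polytope when the data are polytopes. So Theorems 1–3 remain true if only polytopes are admitted, as in [4], with natural extensions understood in the hull form.

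Now admit all polytopes, positive or not. Conditioning on $z$ discards the members with $p(z)=0$, and conditional statements refer to the values $z$ of positive upper probability. Several inequivalent versions of Definition 1 have been studied in this setting [7]. The requirements select one relation.

**Theorem 4** *Exactly one concept on all polytopes has the following properties: it satisfies P1, P3, contraction and decomposition; it has natural extensions; and its restriction to positive sets is nontrivial and satisfies weak union. It is given by*
$$Y\triangleright X\quad\Longleftrightarrow\quad K(X|y)\subseteq K(X)\ \text{ whenever }\ \overline p(y)>0.$$
*(Proof in Appendix A.6.)*

Equality is thus replaced by inclusion, the kind of constraint that the programs in [4, Section 5.3] actually impose.

Weak union cannot be demanded of all polytopes. Take any $M(X,Y)$ and a binary $S$. Let $K$ be the hull of $M$, placed on $S=1$, and of all distributions concentrated on $S=0$. Then $K(X)$ is the whole simplex, so $(S,Y)\triangleright X$. Weak union would force the acceptance of $M$.

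## 6 EXAMPLE

Let $X$, $Y$ and $H$ be binary, with the superscript $c$ denoting negation. A distribution of a binary variable is identified with the probability of its first value. Put
$$p^*(X,Y)=\tfrac12\,(0.5\otimes0.75)+\tfrac12\,(0.4\otimes0.25).$$
Let $K(X,Y,H)$ be the hull of five distributions, all with $p(h)=1/2$. In the first, $(X,Y)$ has distribution $p^*$ and is stochastically independent of $H$. In the other four, $X$ is stochastically independent of $(Y,H)$, and
$$p(x)\in\{0.4,\,0.5\},\qquad p(y|h)=1-p(y|h^c)\in\{0.25,\,0.75\}.$$

**Two products** The set $K(X,H)$ is $[0.4,0.5]\boxtimes\{0.5\}$. Given either value of $H$, the conditional set for $(X,Y)$ is $[0.4,0.5]\boxtimes[0.25,0.75]$. By P1, $H\triangleright X$ and $Y\triangleright X\mid H$. By P2, $Y\triangleright X$.

**The set that must be accepted** The marginal $K(X,Y)$ has vertices $0.4\otimes0.5$, $0.5\otimes0.5$ and $p^*$. Since $p^*(x|y)=0.475$ and $p^*(x|y^c)=0.425$, $Y$ is irrelevant to $X$ in Walley's sense. The set has the form in Theorem 2(b): it arises by flipping $Y$ with probability $1/4$ in the analogous set with posteriors $0.5$ and $0.4$.

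**Asymmetry** The vertex $p^*$ does not factorize, so strong independence fails. Every member has $p(y)=1/2$, while $p^*(y|x)=19/36$, so epistemic independence fails too. By Theorem 2(a), $X\triangleright Y$ is false for every nontrivial concept satisfying P1–P3.

## 7 CONCLUSION

For positive credal sets on finite variables, a nontrivial theory that keeps type-1 products, the chain rule, processing and natural extension must use Walley's irrelevance. This answers the closing question of [4] under explicit premises: irrelevance is the basic notion, and every rival gives up one of these four properties.

The results assume convexity. They also assume that conditional statements are read through Bayes rule, as in Definition 2. Definitions of conditional independence that constrain how $K(X,Y,Z)$ links different values of $Z$ are not covered.

## A PROOFS

Appendices A.1–A.3 use only P1, contraction and decomposition, with continuity added in A.3. Contraction and decomposition give the rule
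$$H\triangleright X\ \text{ and }\ Y\triangleright X\mid H\quad\Longrightarrow\quad Y\triangleright X.\qquad(1)$$
The letter $u$ denotes the uniform distribution of $Y$, and $\mathrm{ri}$ denotes relative interior.

### A.1 RELEVANT LEMMAS

**Lemma 1** *Suppose all posteriors of $K(X,Y)$ lie in $K(X)$. Then $K$ contains a product $q\otimes r_q$ for each extreme point $q$ of $K(X)$, and $K(X|y)=K(X)$ for all $y$.*

*Proof.* Choose $p\in K$ with $p(X)=q$. Since $q=\sum_y p(y)\,p(X|y)$ and $q$ is extreme, all posteriors of $p$ equal $q$. So $p$ is a product, and the convex set $K(X|y)$ contains every extreme point of $K(X)$. ∎

**Lemma 2** *If $T\triangleright X$, and $Y$ is attached to $T$ by a compact set of positive tables, then $(T,Y)\triangleright X$ and $Y\triangleright X$.*

*Proof.* The marginal $K(X,T)$ is unchanged. The set $K(X,Y|t)$ is the type-1 product of $K(X|t)$ and the hull of the rows $k(Y|t)$. Apply P1, contraction and decomposition. ∎

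**Lemma 3** *Let $M(X,Y)$ have marginal $M(X)=C$. If $M\subseteq C\boxtimes R$ for some positive credal set $R$, then $M$ is accepted.*

*Proof.* The posteriors of $M$ lie in $C$, so Lemma 1 supplies products $q\otimes r_q\in M$. Enlarge $R$ to a positive polytope that contains $M(Y)$ in its interior relative to the simplex. Choose $\delta\in(0,1/2)$ such that
$$\frac{r-\delta w}{1-\delta}\in R\qquad\text{for all } r\in M(Y),\ w\in R.$$
Let $H$ take values in $\{0,1\}$, and let $J$ be the credal set $\delta\le p(H=1)\le1-\delta$. Let $K(X,Y,H)$ be the hull of $M\boxtimes J$ and of the distributions
$$P(x,y,h)=\delta\,q(x)w(y),\qquad P(x,y,1-h)=q(x)\big(r_q(y)-\delta w(y)\big),$$
where $q$ is an extreme point of $C$, $w\in R$ and $h\in\{0,1\}$. All generators are bounded away from zero.

Each $P$ has $(X,Y)$-marginal $q\otimes r_q\in M$, and its $(X,H)$-marginal lies in $C\boxtimes J$. Hence $K(X,Y)=M$ and $K(X,H)=C\boxtimes J$.

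Given either value of $H$, the conditional of every generator lies in $C\boxtimes R$, and every $q\otimes w$ occurs. So both conditional sets equal $C\boxtimes R$. Apply P1 and (1). ∎

**Lemma 4** *Let $D$ be a credal set on $X$. Let $F$ be a compact set of positive distributions $p(X,Y)$ whose posteriors all lie in $\mathrm{ri}\,D$. Then $F\subseteq D\boxtimes R$ for some positive credal set $R$ containing $u$.*

*Proof.* Put $\tilde p=(p-\tau\,p(X)\otimes u)/(1-\tau)$. For small $\tau>0$ this is a positive distribution whose posteriors lie in the affine hull of $D$. As $\tau\to0$ they converge to those of $p$, uniformly over $F$. So one value of $\tau$ puts all of them in $D$. Then
$$p=\sum_y\tilde p(y)\ \tilde p(X|y)\otimes\big((1-\tau)\mathbf 1_y+\tau u\big),$$
where $\mathbf 1_y$ is the point mass at $y$. Take $R=\{r: r\ge\tau u\}$. ∎

### A.2 TRANSFER OF POSTERIORS

**Lemma 5** *Let $C$ be a credal set on $X$. Let $F(X,Y)$ be a credal set with $F(X)\subseteq C$ whose posteriors all lie in $\mathrm{ri}\,\Gamma(C)$. Then:*

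*(i) the hull of $F$ and $C\boxtimes\{u\}$ is accepted;*

*(ii) if $F(X)=C$, then $F$ is accepted.*

*Proof.* Let $\mathcal M=F\cup(C\boxtimes\{u\})$ in case (i) and $\mathcal M=F$ in case (ii). In both cases the $X$-marginals of members of $\mathcal M$ are exactly the points of $C$. Let $\Lambda$ be the affine hull of $\Gamma(C)$. Interiors below are relative to $\Lambda$.

The posteriors of $F$ form a compact subset $B$ of the interior of $\Gamma(C)$. So there are finitely many posteriors $q_1,\dots,q_n$, taken from accepted sets $K_1(X,T_1),\dots,K_n(X,T_n)$ with $X$-marginal $C$, whose hull contains $B$ in its interior.

**Step 1: one accepted set with all these posteriors.** Rename so that the $T_j$ are disjoint from each other and from $Y$. To each $K_j$, attach the missing collections $T_i$ as independent uniform variables. By Lemma 2, the $K_j$ are now accepted sets on the same variables $(X,T')$, and $q_j$ is still a posterior of $K_j$.

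Let $G$ take values $1,\dots,n$. Let $K_*$ consist of the distributions $r(x,t',j)=r_j(x,t')/n$, where the $r_j\in K_j$ share an $X$-marginal. Then $K_*(X,G)$ is the product of $C$ and a uniform distribution, and $K_*(X,T'|j)=K_j$. By contraction, $T\triangleright X$ for $T=(T',G)$. Also $K_*(X)=C$, and $q_j=r^j(X|t_j)$ for some $r^j\in K_*$ and some value $t_j$.

**Step 2: rare events.** Put $g_j(t)=\eta+\mathbf 1\{t=t_j\}$ with $\eta>0$. Let $q'_j$ be the distribution proportional to $\sum_t r^j(x,t)g_j(t)$. It is a mixture of posteriors of $K_*$, so it lies in $\Lambda$, and it tends to $q_j$ as $\eta\to0$. Fix $\eta$ so that the hull $D_0$ of the $q'_j$ still contains $B$ in its interior.

Let $0<\varepsilon<1/(1+\eta)$. Attach a variable $H\in\{0,1\}$ to $T$ by the $2n$ tables
$$k_{j,h}(h|t)=\varepsilon g_j(t),\qquad k_{j,h}(1-h|t)=1-\varepsilon g_j(t).$$
By Lemma 2, the resulting marginal $L(X,H)$ is accepted. It is the hull of the distributions that put mass $\nu(x)$ on $(x,h)$ and $r(x)-\nu(x)$ on $(x,1-h)$, where
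$$\nu(x)=\varepsilon\sum_t r(x,t)g_j(t),$$
and $r\in K_*$, $j$ and $h$ vary.

**Step 3: coupling with $Y$.** For each such $r,j,h$, and each $m\in\mathcal M$ with $m(X)=r(X)$, define
$$P(x,y,h)=\nu(x)u(y),\qquad P(x,y,1-h)=m(x,y)-\nu(x)u(y).$$
If $m=r(X)\otimes u$, then $P$ is positive, and both of its conditionals given $H$ are products with $u$.

If $m\in F$, use the bound $\nu\le\varepsilon(1+\eta)$. For small $\varepsilon$, $P$ is positive and the distributions $P(X|y,1-h)$ lie in $\Lambda$. They converge uniformly to $m(X|y)$ as $\varepsilon\to0$. Since $D_0$ does not depend on $\varepsilon$, one value of $\varepsilon$ puts all of them in the interior of $D_0$.

Let $K$ be the hull of all these $P$. Every $r$ has a partner $m$, and every $m$ has a partner $r$. Therefore $K(X,H)=L$, and $K(X,Y)$ is the hull of $\mathcal M$.

Fix a value $h$ and put $D=K(X|h)$. Then $D_0\subseteq D\subseteq\Lambda$. The set $K(X,Y|h)$ is generated by products with $u$ and by a compact family with posteriors in $\mathrm{ri}\,D$. It is accepted by Lemmas 4 and 3. So $H\triangleright X$ and $Y\triangleright X\mid H$, and (1) completes the proof. ∎

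### A.3 THEOREM 1

The implication from left to right holds by the definition of $\Gamma$. Conversely, let $M(X,Y)$ have marginal $M(X)=C$ and posteriors in $\Gamma(C)$.

First, $C$ meets $\mathrm{ri}\,\Gamma(C)$. Choose finitely many of the posteriors defining $\Gamma(C)$ that affinely span it. Let $q_0\in C$ be the average of the $X$-marginals of the distributions they come from. Then $q_0$ is a mixture of points of $\Gamma(C)$ with positive weight on each chosen posterior, so $q_0\in\mathrm{ri}\,\Gamma(C)$.

For $0<\tau<1$, the set $F=(1-\tau)M+\tau\,q_0\otimes u$ has posteriors in $\mathrm{ri}\,\Gamma(C)$. Apply Lemma 5(i) and let $\tau\to0$. By continuity, the hull $M'$ of $M$ and $C\boxtimes\{u\}$ is accepted.

It remains to remove the added products. Let $G$ be uniform on $n\ge2$ values. Consider the distributions whose conditional for $(X,Y)$ is some $m'\in M'$ at one value of $G$, and some $m\in M$ with $m(X)=m'(X)$ at all other values. Let $K$ be their hull.

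Then $K(X,G)$ is the product of $C$ and a uniform distribution, and $K(X,Y|g)=M'$ for every $g$. By (1), $K(X,Y)$ is accepted. It contains $M$ and lies within total variation distance $1/n$ of $M$. By continuity, $M$ is accepted. ∎

### A.4 THEOREM 2

Conditional statements are checked for each $z$ separately, so $Z$ may be taken to be empty.

**The converse** By Lemma 1, Walley's irrelevance says that each vector $p(\cdot,y)$ lies in the cone generated by $K(X)$. This holds for type-1 products and fails for a single dependent distribution. It is preserved by hulls, by limits, by tables applied to $X$, and by summing out part of $Y$. Contraction and weak union then follow from the equalities in Definition 1.

**Part (b)** Every member of $K(X,Y')$ has the form $\sum_y p(y)\,p(X|y)\otimes k(Y'|y)$, with $p(X|y)\in K(X)$. Apply Lemma 3, taking for $R$ the hull of the rows of $k$.

**Part (a)** Suppose an accepted set $K(X_0,T)$ violates Definition 1. Four steps show that the concept is trivial. A *sign* is a variable with values $\pm1$; its distribution is identified with its mean.

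*Step 1: a correlated pair is accepted.* By Lemma 1, some posterior lies outside $K(X_0)$. Separate it from $K(X_0)$ by a function $f$. After a shift and a positive rescaling, $|f|<1$, the expectations of $f$ over $K$ fill an interval $C=[-a,a]$ with $a\ge0$, and some posterior expectation equals $b>a$.

Attach a sign $U$ to $X_0$ with conditional mean $f$, and alternatively with conditional mean $-f$. By P3, both resulting sets for $(U,T)$ are accepted. Both have $U$-marginal $C$, so $[-b,b]\subseteq\Gamma(C)$.

Put $\rho=b/2$, and choose $\delta\in(0,1)$ with $a/(1-\delta)<b$. Let $S\in\{0,1\}$ have $p(S=1)=\delta$, and let $U'$ be a sign with mean zero, stochastically independent of $S$. For $\mu\in[-a,a]$, set
$$E[U\mid S=1,U']=\rho U',\qquad E[U\mid S=0,U']=\frac{\mu}{1-\delta}.$$
These distributions form a positive credal set with $U$-marginal $C$ and posteriors in $(-b,b)$. Lemma 5(ii) gives $(S,U')\triangleright U$, and weak union gives $U'\triangleright U\mid S$.

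The conditional set at $S=1$ is a singleton. So $U'\triangleright U$ holds for the single distribution of two mean-zero signs with correlation $\rho$.

*Step 2: weak observations are accepted under every prior.* Let $X$ be arbitrary, $q$ a positive distribution of $X$, and $s$ a function of $X$ with values $\pm1$. Put $\sigma=E_q[s]$. In the pair from Step 1, attach $X$ to $U$ by the positive table
$$k(x|U)=q(x)\big(1+U\,(s(x)-\sigma)/3\big).$$
P3 gives $U'\triangleright X$. The marginal of $X$ is $q$, and $E[U'|x]=\rho(s(x)-\sigma)/3$.

Attach a sign $V$ to $U'$ with conditional mean $\rho\sigma/6+U'/2$. By Lemma 2, $V\triangleright X$ holds for the single distribution with
$$p(X)=q,\qquad E[V|x]=\rho\,s(x)/6.\qquad(2)$$
The strength $\rho/6$ does not depend on $q$.

*Step 3: every set with uniform $X$-marginal is accepted.* Let $X$ be uniform. For each value $x$, let $s_x$ equal $1$ at $x$ and $-1$ elsewhere. Take $n$ observations of the form (2) for each $s_x$, all stochastically independent given $X$. Call the whole collection $\mathbf V$.

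Given the earlier observations, $X$ and the next observation have a distribution of the form (2), with an updated $q$. Repeated contraction gives $\mathbf V\triangleright X$.

Let $\hat x(\mathbf V)$ be a value whose $n$ observations have the largest sum. Let $A$ be the stochastic matrix $A(x,x')=p(\hat x=x'|x)$. By the law of large numbers, $A$ tends to the identity as $n\to\infty$.

Now let $M(X,Y)$ be a credal set whose members all have uniform $X$-marginal. The matrices $k_m(x,y)=m(y|x)$, for $m\in M$, are bounded away from zero. So for large $n$, every $A^{-1}k_m$ is positive, and its rows sum to one.

Attach $Y$ to $\mathbf V$ by the tables $(A^{-1}k_m)(\hat x(\mathbf v),y)$, for $m\in M$. Since $AA^{-1}k_m=k_m$, the marginal on $(X,Y)$ is $M$. By Lemma 2, $M$ is accepted.

*Step 4: every set is accepted.* Let $M(X,Y)$ be arbitrary. Let $d$ be the number of values of $X$, and take $0<\delta<1/d$. With a new variable $S\in\{0,1\}$, define for each $m\in M$
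$$P(x,y,S=1)=\delta\,m(x,y),\qquad P(x,y,S=0)=\big(1/d-\delta\,m(x)\big)u(y).$$
These distributions form a positive credal set with uniform $X$-marginal. Step 3 gives $(S,Y)\triangleright X$, and weak union gives $Y\triangleright X\mid S$. The conditional set at $S=1$ is $M$, so $M$ is accepted. The concept is therefore trivial, which proves (a).

**Part (c)** By (a), it suffices to show that every $K(X,Y)$ satisfying Definition 1 is accepted. For a continuous concept, let the table in (b) tend to the identity.

Suppose instead that the concept has natural extensions, and fix $p\in K$. Each posterior of $p$ is a finite mixture of extreme points of $K(X)$. Hence $p=\sum_{q\in Q}q\otimes w_q$ for a finite set $Q$ of extreme points and nonnegative functions $w_q$. With $r_q$ from Lemma 1 and $0<\tau<1$, put
$$p_\tau=\sum_{q\in Q}q\otimes\Big((1-\tau)w_q+\frac{\tau}{|Q|}\,r_q\Big)\in K.$$
The hull of $p_\tau$ and the products $q\otimes r_q$, $q\in Q$, is a subset of $K$. Its $X$-marginal is the hull of $Q$, and each second factor in the display is positive. By Lemma 3 this subset is accepted. Since $p_\tau\to p$ as $\tau\to0$, $K$ is the hull of accepted subsets, and so it is accepted. ∎

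### A.5 THEOREM 3

By Theorem 2(a), every $\triangleright$-extension lies in $\mathcal E$.

Conversely, take $p\in\mathcal E$. Let $p_0$ be a Bayesian network whose local distributions lie in the relative interiors of the local sets. Put $p_\tau=(1-\tau)p+\tau p_0$ with $0<\tau<1$. Each $p_\tau(X_i|\mathrm{nd}(X_i))$ is a mixture with positive weight on the local distribution of $p_0$, so it lies in the relative interior of the local set.

Let $K$ be the hull of $p_\tau$ and the type-1 extension. Fix $i$ and a parent configuration $\pi$, with local set $C$, and let $N=\mathrm{nd}(X_i)\setminus\mathrm{pa}(X_i)$. The set $K(X_i,N|\pi)$ has $X_i$-marginal $C$. It is generated by a compact family of positive products and by one distribution with posteriors in $\mathrm{ri}\,C$. By Lemmas 4 and 3 it is accepted whenever $N$ is nonempty.

So $K$ is a $\triangleright$-extension containing $p_\tau$. Let $\tau\to0$. ∎

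### A.6 THEOREM 4

The inclusion relation says that each vector $p(\cdot,y)$ lies in the cone generated by $K(X)$. As in A.4, it satisfies P1, P3 and decomposition, and has natural extensions. Contraction is transitivity of inclusion. On positive sets the relation is Definition 1. So it has all the stated properties.

Now take any concept with these properties.

**Accepted sets satisfy the inclusion.** Suppose an accepted $K(X,Y)$ has a posterior outside $K(X)$. Attach $X'$ to $X$ and $Y'$ to $Y$ by positive tables close to the identity. Then $Y'\triangleright X'$ by P3 and Lemma 2, whose proof does not need $K$ to be positive. The set $K(X',Y')$ is positive, and for tables close enough to the identity it still has a posterior outside $K(X')$. This contradicts Theorem 2(a), applied to the restriction of the concept to positive polytopes.

**Sets satisfying the inclusion are accepted.** Let $K(X,Y)$ satisfy the inclusion, and put $C=K(X)$. The argument of Lemma 1, restricted to values of positive probability, gives a product $q\otimes r_q\in K$ for each vertex $q$ of $C$.

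Let $H$ have the same values as $Y$. Let $K'(X,Y,H)$ be the hull of the vertices of $K$, extended by $H=Y$, and of all distributions $q\otimes r_q\otimes\mathbf 1_h$. Then $K'(X,Y)=K$.

The set $K'(X,H)$ is the type-1 product of $C$ and the whole simplex, so $H\triangleright X$. Each $K'(X,Y|h)$ is the hull of finitely many product distributions, so it is accepted by P1 and the existence of natural extensions. By (1), $K$ is accepted. ∎
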